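\documentclass[letterpaper,11pt,reqno,oneside]{amsart}
\usepackage[totalheight=9.4in,totalwidth=6.15in,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sC}{\mathsf C}
\newcommand{\I}{\mathrm i}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eqd}{\stackrel{\mathrm{dist}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

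\begin{document}

\title[Non-intersecting bridges below polygonal barriers]{A matrix model for non-intersecting Brownian bridges with arbitrary endpoints below polygonal barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ non-intersecting Brownian bridges with arbitrary starting and ending points, realized as the eigenvalues of a Hermitian Brownian bridge, and fix a finite partition of the time interval. View the matrices at the partition times as real symmetric matrices of size $2N$, and join consecutive ones by half-ellipses, in independent Gaussian directions which anticommute with the complex structure. We prove that this replacement preserves the joint law of the maxima of the top eigenvalue over the intervals of the partition, also after subtracting one affine function on each interval. This gives, for every $N$, an exact real symmetric model for the probability that the top path stays below a polygonal barrier. As $N\to\infty$ it yields matrix models for the one-point law of the KPZ fixed point with initial data made of finitely many affine pieces, and for the deformed Tracy--Widom GOE laws of Liechty, Nguyen and Remenik. Complex and quaternionic versions of the identity describe the sum of the top paths of two independent systems and the sum of the top two paths of one system.
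\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Model and motivation}

A system of \emph{non-intersecting Brownian bridges} from $a_1\le\dots\le a_N$ to $b_1\le\dots\le b_N$ is a family $B_1(t)\le\dots\le B_N(t)$, $t\in[0,1]$, of standard Brownian bridges with these endpoints, conditioned to stay apart for $0<t<1$. Repeated endpoints are understood as limits. The paths are the eigenvalues of a matrix process. Put $D_a=\diag(a_i)$ and $D_b=\diag(b_i)$, let $U\in U(N)$ have density proportional to $\exp\tr(D_aUD_bU^*)$ with respect to Haar measure, and set
\begin{equation}\label{eq:H}
H(t)=(1-t)D_a+t\,UD_bU^*+H^{\rm br}(t),
\end{equation}
where $H^{\rm br}$ is an independent standard Brownian bridge in the space of Hermitian matrices with inner product $\tr(HH')$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} turns the finite-dimensional eigenvalue densities of $H$ into the Karlin--McGregor densities \cite{KM} of $B=(B_1,\dots,B_N)$. We therefore take $B(t)$ to be the spectrum of $H(t)$.

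The top path is a basic model in the Kardar--Parisi--Zhang (KPZ) class. For $a=b=0$ and $t_N(x)=\frac12(1+N^{-1/3}x)$ one has
\begin{equation}\label{eq:airy}
\mathcal P_N(x)\coloneqq2N^{1/6}\big(B_N(t_N(x))-\sqrt N\big)\longrightarrow\mathcal A_2(x)-x^2
\end{equation}
in distribution, uniformly on compact sets, where $\mathcal A_2$ is the Airy$_2$ process \cite{CH}. The KPZ fixed point $\mathfrak h$ with initial data $\mathfrak h_0$ satisfies \cite[Thm.~4.18]{MQR}
\begin{equation}\label{eq:var}
\mathfrak h(1,0)\eqd\sup_{x\in\RR}\big\{\mathcal A_2(x)-x^2+\mathfrak h_0(x)\big\}.
\end{equation}
So the finite $N$ counterpart of a KPZ one-point distribution is the probability that $B_N$ stays below a barrier, whose shape encodes the initial data.

For $\mathfrak h_0\equiv0$ the law in \eqref{eq:var} is, up to scaling, the Tracy--Widom GOE law \cite{Joh03}, although the paths come from complex matrices. Nguyen and Remenik \cite{NR} found that real matrices are present already at finite $N$. Writing $\mathcal M_N(p)=\max_{t\le p}B_N(t)$ for $a=b=0$, they proved that
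\begin{equation}\label{eq:NR}
4\mathcal M_N(1)^2\eqd\lmax(XX^{\sf T}),
\end{equation}
with $X$ a real standard Gaussian matrix of size $N\times(N+1)$. Yalanda and Zalduendo \cite{YZ} showed that $\mathcal M_N(p)/\sqrt{2p}$ converges in law, as $p\to0$, to the top eigenvalue of the Antisymmetric Gaussian Ensemble of size $N+1$; see also \cite{BFPSW}. FitzGerald and Warren \cite{FW} identified the supremum of the top eigenvalue of a Hermitian Brownian motion started at zero, with a negative definite drift, with a point-to-line last passage time, and Rahman \cite{Rah} gave Fredholm determinants for this law and for the maximum of bridges with $a=0$ and general $b$. Liechty, Nguyen and Remenik \cite{LNR} moved finitely many starting and ending points and obtained in the limit a deformation of the GOE law. They looked for a relation with spiked real matrices and report that they did not find one \cite[Sec.~2.5]{LNR}.

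The two identities of \cite{NR} and \cite{YZ} suggest asking for a general rule which turns the maximum of the top path into a problem about finitely many random matrices. We give such a rule. Its essential feature is that the configurations at \emph{both} ends of a time interval are arbitrary, so the matrices there need not commute. This allows intervals to be concatenated, and leads to all polygonal barriers.

\subsection{Main result}

For $N=1$ the reflection principle gives $\PP(\max B_1>r)=e^{-2(r-a)(r-b)}$ for $r\ge\max\{a,b\}$. Equivalently, if $\chi$ is the length of a standard Gaussian vector in $\RR^2$, then
\[
\max_{t\in[0,1]}B_1(t)\eqd\max_{t\in[0,1]}\big\{(1-t)a+tb+\chi\sqrt{t(1-t)}\big\}.
\]
Thus a Brownian bridge has the same maximum as a random half-ellipse. To extend this, associate to a Hermitian matrix $H$ its real form $\underline H$, and define a random real symmetric matrix $Z$, by
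\begin{equation}\label{eq:Z}
\underline H=\begin{pmatrix}\re H&-\im H\\ \im H&\re H\end{pmatrix},\qquad
Z=\begin{pmatrix}X_1&X_2\\X_2&-X_1\end{pmatrix}.
\end{equation}
Here $X_1,X_2$ are independent $N\times N$ GOE matrices with density proportional to $e^{-\tr X^2/2}$. The matrix $\underline H$ has the eigenvalues of $H$, each one doubled.

Fix $0=t_0<t_1<\dots<t_m=1$, and put $I_j=[t_{j-1},t_j]$ and $\ell_j=t_j-t_{j-1}$. Let $Z_1,\dots,Z_m$ be independent copies of $Z$, independent of $H$. The \emph{elliptic interpolation} of $H$ is the path
\begin{equation}\label{eq:arc}
E(t)=\frac{t_j-t}{\ell_j}\,\underline H(t_{j-1})+\frac{t-t_{j-1}}{\ell_j}\,\underline H(t_j)+\sqrt{\frac{(t-t_{j-1})(t_j-t)}{\ell_j}}\;Z_j,\qquad t\in I_j.
\end{equation}

\begin{thm}\label{thm:main}
For every $N$, all endpoints $a,b$, every partition as above and all affine functions $f_1,\dots,f_m$,
\[
\Big(\max_{t\in I_j}\big\{B_N(t)-f_j(t)\big\}\Big)_{j=1}^m\eqd\Big(\max_{t\in I_j}\big\{\lmax(E(t))-f_j(t)\big\}\Big)_{j=1}^m.
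\]
The identity also holds conditionally on $B(t_1),\dots,B(t_{m-1})$.
\end{thm}

In particular $B_N$ and $\lmax(E)$ have the same probability of staying below a polygonal barrier, possibly with jumps, whose breakpoints belong to the partition. The theorem is not an identity between processes: it allows one slope on each interval, and it does not match the locations of the maxima inside an interval.

Here are three examples with $a=b=0$ and $f_j=0$. For $m=1$ we get $2\mathcal M_N(1)\eqd\lmax(Z)$. This is the top singular value of the complex symmetric matrix $X_1+\I X_2$, whose squared singular values have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i/2}$ \cite{Hua}, so we recover \eqref{eq:NR}. For general $m$ we get all finite-dimensional distributions of the process $p\mapsto\mathcal M_N(p)$. Finally, for a centred window of length $\ell\in(0,1]$, computing the covariances of $H$ at its two ends gives
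\begin{equation}\label{eq:window}
2\max_{|t-1/2|\le\ell/2}B_N(t)\eqd\max_{\varphi\in[0,\pi]}\lmax\Big(\sqrt{1-\ell}\,\underline H_0+\sqrt{\ell(1-\ell)}\cos\varphi\,\underline H_1+\sqrt\ell\sin\varphi\,Z\Big),
\end{equation}
where $H_0,H_1,Z$ are independent and $H_0,H_1$ are GUE matrices with density proportional to $e^{-\tr H^2/2}$.

Read in the other direction, the theorem solves a problem about smooth families of real symmetric matrices.

\begin{cor}\label{cor:det}
Let $x_1<\dots<x_N$ and $y_1<\dots<y_N$ be positive. Let $U\in U(N)$ have density proportional to $\exp\tr(D_xUD_yU^*)$ and be independent of $Z$. Then
\[
\PP\big(\underline{D_x}+sZ+s^2\,\underline{UD_yU^*}\ \text{is positive semidefinite for all }s\in\RR\big)=\frac{\det[2\sinh(x_iy_j)]_{i,j=1}^N}{\det[e^{x_iy_j}]_{i,j=1}^N}.
\]
\end{cor}

\subsection{Matrix models for KPZ distributions}

Call an upper semicontinuous function $\mathfrak h_0\colon\RR\to[-\infty,\infty)$, not identically $-\infty$, \emph{polygonal} with breakpoints $x_1<\dots<x_{m-1}$ if on each component of $\RR\setminus\{x_1,\dots,x_{m-1}\}$ it is either affine or identically $-\infty$.

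\begin{cor}\label{cor:kpz}
The following limits hold in distribution as $N\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\mathfrak h_0$ be polygonal, and take $a=b=0$ and $t_j=t_N(x_j)$ for $0<j<m$. Then
\[
\sup_{|x|\le N^{1/3}}\Big\{2N^{1/6}\big(\lmax(E(t_N(x)))-\sqrt N\big)+\mathfrak h_0(x)\Big\}\longrightarrow\mathfrak h(1,0).
\]
\item Fix $q$ and $\alpha,\alpha'\in(0,\infty)^q$. Let the non-zero entries of $a$ and $b$ be $\sqrt N(1-\alpha_iN^{-1/3})$ and $\sqrt N(1-\alpha_i'N^{-1/3})$ respectively, $i\le q$, and let $U$ be as in \eqref{eq:H}, independent of $Z$. Then
\[
2N^{1/6}\Big(\max_{t\in[0,1]}\lmax\big((1-t)\underline{D_a}+t\,\underline{UD_bU^*}+\sqrt{t(1-t)}\,Z\big)-\sqrt N\Big)
\]
converges to the deformed Tracy--Widom GOE law $F_q^{(\alpha,\alpha')}$ of \cite{LNR}.
\end{enumerate}
\end{cor}

The model in (i) uses $2m-1$ Gaussian matrices, whatever the value of $N$. It covers wedges, steps, data which are flat on finitely many intervals, and half-flat data, whose one-point laws are, up to a shift, those of the Airy$_{2\to1}$ process \cite{QR}. In (ii) the matrix at each time is a real symmetric Gaussian matrix with a spike of rank at most $4q$. So the laws of \cite{LNR} do come from spiked real matrices, after maximizing along an arc.

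\subsection{The three symmetry classes}\label{sec:three}

Theorem~\ref{thm:main} is the real case of a statement over $\FF=\RR,\mathbb C,\mathbb H$. Scalars act on $\FF^n$ from the right. Let $J$ be one of the three matrices listed below; each satisfies $J^*=-J$ and $J^2=-I$. Let $\cS$ be the real vector space of self-adjoint $n\times n$ matrices over $\FF$, with inner product $\ip G{G'}=\frac12\re\tr(GG')$ and norm $|G|$. It is the orthogonal sum of the subspaces $\cS_+$ and $\cS_-$ of matrices which commute and anticommute with $J$. The group $K$ of unitary matrices commuting with $J$ acts on both by conjugation. Call $v\in\FF^n$ \emph{isotropic} if $v^*Jv=0$, let $\cV$ be the set of isotropic unit vectors, and define the $K$-invariant function
\[
\Lambda(G)=\max_{v\in\cV}v^*Gv,\qquad G\in\cS.
\]
\begin{itemize}[leftmargin=1.5em]
\item $\FF=\RR$, $n=2N$, $J=\big(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\big)$. All vectors are isotropic, so $\Lambda=\lmax$. The map $H\mapsto\underline H$ is an isometry onto $\cS_+$, $K=U(N)$, and \eqref{eq:Z} defines a standard Gaussian vector $Z$ in $\cS_-$.
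\item $\FF=\mathbb C$, $n=N+N'$ with $N,N'\ge1$, $J=\diag(\I I_N,-\I I_{N'})$. Here $\cS_+$ consists of the matrices $\diag(H,H')$, on which $\Lambda=\frac12(\lmax(H)+\lmax(H'))$, and $K=U(N)\times U(N')$.
\item $\FF=\mathbb H$, $n=N\ge2$, $J=\I I_N$. Here $\cS_+$ consists of the complex Hermitian matrices and $K=U(N)$. For complex $v_1,v_2$, the vector $v_1+v_2\mathrm j$ is isotropic exactly when $v_1,v_2$ are orthogonal and have equal length. Hence $\Lambda$ is, on $\cS_+$, the mean of the top two eigenvalues.
\end{itemize}

\begin{thm}\label{thm:three}
In any of the three cases, fix $A,A'\in\cS_+$ and let $k\in K$ have density proportional to $e^{\ip A{kA'k^*}}$ with respect to Haar measure. Given $k$, let $H$ be a standard Brownian bridge in $\cS_+$ from $A$ to $kA'k^*$ on $[0,1]$. Define $E$ by \eqref{eq:arc}, with $H$ in place of $\underline H$ and with independent standard Gaussian vectors $Z_j$ in $\cS_-$, independent of $H$. Then, for all affine functions $f_1,\dots,f_m$,
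\[
\Big(\max_{t\in I_j}\big\{\Lambda(H(t))-f_j(t)\big\}\Big)_{j=1}^m\eqd\Big(\max_{t\in I_j}\big\{\Lambda(E(t))-f_j(t)\big\}\Big)_{j=1}^m,
\]
also conditionally on the $K$-orbits of $H(t_1),\dots,H(t_{m-1})$.
\end{thm}

In the complex case $\Lambda(H)=(B_N+B'_{N'})/\sqrt2$ for two independent systems of non-intersecting bridges, and in the quaternionic case $\Lambda(H)=(B_N+B_{N-1})/\sqrt2$. The endpoints are again arbitrary.

The proof uses no determinantal formulas. We show that the distribution function of the maximum along an arc solves the boundary value problem which characterizes the Brownian one. The equation comes from an integration by parts, in which the unwanted terms are odd under an explicit involution built from the maximizing vector. Several of the tools are classical. The rational substitution behind the involution has the form of a dressing transformation (see e.g.\ \cite{TU}), the Jacobian we use is that of the Kac--Rice formula \cite{AT}, and Brownian motion with a randomly rotated drift goes back to Rogers and Pitman \cite{RP}.

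\section{Differential equation for the distribution of the maximum along an arc}

We work in the setting of Section~\ref{sec:three}. A change of time will turn an elliptic arc into a parabola, so we start with parabolas. Fix $Y\in\cS_+$ such that $v^*Yv>0$ for all $v\in\cV$. We write elements of $\cS$ as $G=A+Z$, with $A\in\cS_+$ and $Z\in\cS_-$, and set
\[
M(G)=M_Y(G)=\max_{t\ge0}\Lambda(A+tZ-t^2Y).
\]
This is a finite convex function, so it is locally Lipschitz. If $v$ is an eigenvector of $Z$, then $Jv$ is an eigenvector with the opposite eigenvalue. Eigenvectors with non-zero eigenvalue are therefore isotropic, and $\Lambda(Z)$ equals the operator norm $\|Z\|$.

Let $\cD=\{A\in\cS_+:\Lambda(A)<0\}$ and $Y_k=kYk^*$. With $Z$ standard Gaussian in $\cS_-$, define
\[
\Phi_Y(A)=e^{-\ip AY}\,\PP\big(M_Y(A+Z)\le0\big),\qquad\Phi(A)=\int_K\Phi_{Y_k}(A)\,dk=\int_K\Phi_Y(k^*Ak)\,dk.
\]
This section is devoted to the following result.

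\begin{prop}\label{prop:pde}
The function $\Phi$ is smooth on $\cD$ and satisfies $\Delta\Phi=|Y|^2\Phi$ there.
\end{prop}

We need some notation. Let $\Theta$ be the manifold of pairs $\theta=(\sigma,[v])$, where $\sigma>0$ and $[v]$ is the line spanned by $v\in\cV$. Since $v$ and $Jv$ are orthonormal, the matrices
\[
P_v=vv^*+Jv(Jv)^*\in\cS_+,\qquad T_v=vv^*-Jv(Jv)^*\in\cS_-
\]
have norm one. They satisfy $v^*Av=\ip A{P_v}$ and $v^*Zv=\ip Z{T_v}$. Put
\[
g_\theta=P_v+\sigma T_v,\qquad V_\theta=P_v-\sigma^{-1}T_v,\qquad F(\theta;G)=\ip G{g_\theta}-\sigma^2v^*Yv.
\]
Then $M(G)=\sup_\Theta F(\cdot\,;G)$ and $\ip{V_\theta}{g_\theta}=0$. The map $g$ is an injective immersion, because $\sigma=|\sigma T_v|$ and $vv^*=\frac12(P_v+T_v)$ are smooth functions of $g_\theta$. Define also
\[
\Gamma(\theta,\vartheta)=\ip{V_\theta-V_\vartheta}{g_\theta-g_\vartheta},\qquad\rho(G)=e^{-\ip AY-|Z|^2/2}.
\]
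In a chart of $\Theta$, let $\sH=-(\partial_i\partial_jF)$ at a critical point $\theta$, and let $\sC$ be the symmetric part of the matrix $(\ip{\partial_iV}{\partial_jg})$. Thus $\sC$ gives the quadratic part of $\Gamma(\theta,\cdot)$ at $\theta$.

On the open set $\cU=\{G:M(G)>\Lambda(A)\}$ the supremum of $F(\cdot\,;G)$ is attained in $\Theta$, and the maximizers stay in a compact subset of $\Theta$ when $G$ stays in a compact subset of $\cU$. For $i=1,2$ let $\cU_i\subset\cU$ consist of those $G$ which have exactly $i$ maximizers, all with non-degenerate Hessian. On $\cU_1$ we have the vector field $V(G)=V_\theta$, where $\theta$ is the maximizer.

Finally, let $S_v=I-2P_v$, which belongs to $K$, and define an isometric involution of $\cS$ by
\begin{equation}\label{eq:R}
R_\theta(A+Z)=S_vAS_v+\big(2\sigma(T_vY+YT_v)-Z\big).
\end{equation}
The two terms lie in $\cS_+$ and $\cS_-$ respectively. We will use two lemmas, which are proved at the end of the section.

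\begin{lem}\label{lem:inv}
Let $\theta=(\sigma,[v])$ be a critical point of $F(\cdot\,;G)$ with critical value $r$, and let $\hat G=R_\theta G$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\theta$ is a critical point of $F(\cdot\,;\hat G)$ with the same critical value, and $\rho(\hat G)=\rho(G)$.
\item On $\{(t,[u])\in\Theta:t\ne\sigma\}$ there are an involution $\vartheta\mapsto\hat\vartheta$ and a function $\omega>0$, both independent of $G$ and jointly smooth in $(\theta,\vartheta)$, such that
\[
r-F(\hat\vartheta;\hat G)=\omega(\vartheta)\big(r-F(\vartheta;G)\big),\qquad\Gamma(\theta,\hat\vartheta)=-\omega(\vartheta)\,\Gamma(\theta,\vartheta).
\]
\item Let $\sH$ and $\hat\sH$ correspond to $G$ and $\hat G$ at $\theta$. There is a matrix $O$ with $|\det O|=1$ such that $O^{\sf T}\hat\sH O=\sH$ and $O^{\sf T}\sC O=-\sC$.
\item If $\theta$ is a non-degenerate maximizer, then no other maximizer has first coordinate $\sigma$.
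\end{enumerate}
\end{lem}

\begin{lem}\label{lem:small}
The set $\mathcal N=\cU\setminus(\cU_1\cup\cU_2)$ is semialgebraic of dimension at most $d-2$, where $d=\dim\cS$.
\end{lem}

Suppose that $G\in\cU$ and that $\theta$ is a maximizer. By (1), (2) and continuity, $\theta$ is also a maximizer for $\hat G$. Hence
\begin{equation}\label{eq:Minv}
M(\hat G)=M(G)\qquad\text{and}\qquad\hat G\in\cU.
\end{equation}
Call a function $\Psi$ on $\cU$ \emph{invariant} if $\Psi(R_\theta G)=\Psi(G)$ whenever $\theta$ is a maximizer for $G$.

\begin{prop}\label{prop:div}
If $\Psi$ is invariant, Lipschitz and compactly supported in $\cU$, then $\int\ip V{\nabla\Psi}\,dG=0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:pde}]
Let $\psi\in C_c^\infty(\cD)$ be $K$-invariant. Let $\phi\colon\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. Taking $t=1$ in the definition of $M$ and using $\Lambda(Z)=\|Z\|$, we see that $Z$ is bounded on the set where $M\le\varepsilon$ and $A\in\operatorname{supp}\psi$. Therefore
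\[
\Psi(G)=\phi'(M(G))\,\psi(A)\,\rho(G)
\]
is Lipschitz with compact support. On this support $M\ge0>\Lambda(A)$, so it lies in $\cU$. By \eqref{eq:Minv}, Lemma~\ref{lem:inv}(1) and $S_v\in K$, the function $\Psi$ is invariant.

Let $G\in\cU_1$ have maximizer $\theta=(\sigma,[v])$, and put $y=v^*Yv$. Then $\nabla M=g_\theta$, so $\ip V{\nabla M}=0$. Criticality in $\sigma$ gives $v^*Zv=2\sigma y$, so
\[
\ip V{\nabla\log\rho}=-\ip{P_v}Y+\sigma^{-1}\ip{T_v}Z=y=\ip{P_v}Y.
\]
It follows that $\ip V{\nabla\Psi}=\phi'(M)\ip{P_v}{\nabla\psi+\psi Y}\rho$ on $\cU_1$, which has full measure in $\cU$ (we will see below that $\cU_2$ is a hypersurface). On the other hand $\dv_A[(\nabla\psi+\psi Y)\rho]=(\Delta\psi-|Y|^2\psi)\rho$ and $\nabla_AM=P_v$. Integrating by parts in $A$ and applying Proposition~\ref{prop:div}, we get
\[
\int\phi(M)\,(\Delta\psi-|Y|^2\psi)\,\rho\,dG=-\int\ip V{\nabla\Psi}\,dG=0.
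\]
Letting $\varepsilon\to0$ gives $\int(\Delta\psi-|Y|^2\psi)\Phi_Y\,dA=0$. Applied to the $K$-average of an arbitrary test function, this says that $\Delta\Phi=|Y|^2\Phi$ on $\cD$ in the sense of distributions.

For $A\in\cD$ the convex function $Z\mapsto M(A+Z)$ is negative at the origin, so its zero set is Lebesgue null. By dominated convergence $\Phi$ is continuous on $\cD$, and elliptic regularity finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
We compute the divergence of $V$, including the part due to its jumps, and show that it is odd under the involution.

\smallskip\noindent\emph{Step 1: the divergence.}
A non-degenerate critical point extends to a smooth local branch $\theta(G)$, with
\begin{equation}\label{eq:branch}
\sum_j\sH_{ij}\,d\theta^j=\ip{\partial_ig}{dG},
\end{equation}
and its critical value has gradient $g_\theta$. Limits of maximizers are maximizers, so $\cU_1$ and $\cU_1\cup\cU_2$ are open. By \eqref{eq:branch}, $\dv V=\tr(\sH^{-1}\sC)$ on $\cU_1$.

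Near a point of $\cU_2$ we have two branches $\theta,\theta'$ with critical values $\mu,\mu'$, and $M=\max\{\mu,\mu'\}$. There $\cU_2=\{\mu=\mu'\}$ is a smooth hypersurface, because $\nabla(\mu-\mu')=g_\theta-g_{\theta'}\ne0$. Let $\nu$ be the measure $\delta(\mu-\mu')\,dG$, that is, surface measure on $\cU_2$ divided by $|g_\theta-g_{\theta'}|$. The field $V$ jumps by $V_\theta-V_{\theta'}$ on entering $\{\mu>\mu'\}$. So, as a distribution on $\cU_1\cup\cU_2$,
\begin{equation}\label{eq:div}
\dv V=\tr(\sH^{-1}\sC)\,\mathbf 1_{\cU_1}\,dG+\Gamma(\theta,\theta')\,\nu.
\end{equation}

\smallskip\noindent\emph{Step 2: removing $\mathcal N$.}
The same computation for the field $\nabla M=g_\theta$ gives $\Delta M$, with $\Gamma(\theta,\vartheta)$ replaced by $|g_\theta-g_\vartheta|^2$ and $\sC$ replaced by its quadratic part $(\ip{\partial_ig}{\partial_jg})$. For $\vartheta=(t,[u])$ we have $|\sigma^{-1}T_v-t^{-1}T_u|=|\sigma T_v-tT_u|/(\sigma t)$, and hence
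\[
|\Gamma(\theta,\vartheta)|\le\max\{1,(\sigma t)^{-1}\}\,|g_\theta-g_\vartheta|^2.
\]
This bound passes to the quadratic parts, and $\sH$ is positive definite. Thus $|\dv V|\le C\Delta M$ as measures on $\operatorname{supp}\Psi\setminus\mathcal N$. Since $M$ is convex, $\Delta M$ is a locally finite measure on $\cS$, so \eqref{eq:div} has finite total variation on that set.

By Lemma~\ref{lem:small}, the compact set $\mathcal N\cap\operatorname{supp}\Psi$ can be covered by finitely many balls whose radii satisfy $\sum r_i^{d-1}<\varepsilon$. This yields Lipschitz cutoffs $0\le\zeta_\varepsilon\le1$ which vanish near this set, tend to $1$ off it, and have $\int|\nabla\zeta_\varepsilon|\to0$. Test \eqref{eq:div} against $\zeta_\varepsilon\Psi$. As $V$ is bounded on $\operatorname{supp}\Psi$, we obtain in the limit
\begin{equation}\label{eq:two}
-\int\ip V{\nabla\Psi}\,dG=\int_{\cU_1}\Psi\,\tr(\sH^{-1}\sC)\,dG+\int_{\cU_2}\Psi\,\Gamma(\theta,\theta')\,d\nu,
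\end{equation}
with both integrals absolutely convergent.

\smallskip\noindent\emph{Step 3: the involution preserves volume.}
Let $\theta(G)$ be a local branch of non-degenerate critical points, and put $\iota(G)=R_{\theta(G)}G$. By Lemma~\ref{lem:inv}(1) and (3), $\theta(G)$ is also a non-degenerate critical point for $\iota(G)$. The same construction at $\iota(G)$ therefore gives a smooth inverse, and $\iota$ is a local diffeomorphism. The fibres of $G\mapsto\theta(G)$ are open subsets of the affine spaces $\mathcal L_\theta=\{G:\theta\text{ is critical for }G\}$. By \eqref{eq:branch} and the coarea formula,
\[
dG=\frac{|\det\sH|}{\det(\ip{\partial_ig}{\partial_jg})^{1/2}}\;d{\rm vol}_{\mathcal L_\theta}\,d\theta.
\]
The map $\iota$ fixes $\theta$, acts isometrically on $\mathcal L_\theta$, and preserves $\det\sH$ by (3). Hence it preserves Lebesgue measure.

Now let $G\in\cU_i$, $i\in\{1,2\}$, and let $\theta$ be one of its maximizers. By (4), applied to both $G$ and $\hat G$, and by (2), the map $\vartheta\mapsto\hat\vartheta$ is a bijection between the remaining maximizers for $G$ and those for $\hat G$, and it preserves non-degeneracy. So $\hat G\in\cU_i$.

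\smallskip\noindent\emph{Step 4: both integrals vanish.}
On $\cU_1$ the map $\iota$ is a volume preserving involution which fixes $\Psi$. By (3),
\[
\tr(\hat\sH^{-1}\sC)=\tr(\sH^{-1}O^{\sf T}\sC O)=-\tr(\sH^{-1}\sC),
\]
so the first integral on the right of \eqref{eq:two} is zero.

The second is half of the corresponding integral over the double cover of $\cU_2$ formed by the triples $(G,\theta,\theta')$, with the two maximizers ordered. On this cover we have the involution $(G,\theta,\theta')\mapsto(R_\theta G,\theta,\hat\theta')$. Locally it is the restriction of the map $\iota$ built from the branch through $\theta$. Let $\hat\mu,\hat\mu'$ be the two critical values near $\hat G$, so that $\hat\mu\circ\iota=\mu$. In the first identity of (2) hold $\vartheta=\theta'$ fixed, let $G$ vary together with $\theta(G)$ and $r=\mu(G)$, and differentiate. The variation of $\hat\vartheta$ does not contribute, because $\hat\theta'$ is critical for $\hat G$. The variation of $\omega$ does not contribute, because $r-F(\theta';G)=0$. We obtain
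\[
\nabla\big[(\hat\mu-\hat\mu')\circ\iota\big]=\omega(\theta')\,\nabla(\mu-\mu')\qquad\text{on }\cU_2.
\]
Since $\iota$ preserves volume, it pulls $\nu$ back to $\omega(\theta')^{-1}\nu$. By the second identity of (2) it pulls $\Gamma$ back to $-\omega(\theta')\Gamma$. Thus $\Psi\,\Gamma\,\nu$ changes sign under the involution, and its total mass is zero.
\end{proof}

We are left with the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Let $\Pi=I-P_v$, an orthogonal projection which commutes with $J$. Write $u\in\FF^n$ as $u=v\xi+Jv\eta+w$, with $\xi,\eta\in\FF$ and $w=\Pi u$. Then
\begin{equation}\label{eq:iso}
u^*Ju=\bar\eta\xi-\bar\xi\eta+w^*Jw.
\end{equation}
Consequently a chart $(\tau,\tau',w)$ of $\Theta$ around $\theta$, with $\tau,\tau'$ real, is given by
\begin{equation}\label{eq:chart}
t=\sigma+\tau,\qquad\xi=1,\qquad\eta=\frac{\tau'}{2\sigma}+\frac12w^*Jw.
\end{equation}
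Put $Q(t)=rI-A-tZ+t^2Y$, so that $r-F(t,[u];G)=u^*Q(t)u/|u|^2$ and $Q(t)J=JQ(-t)$. Set
\[
y=v^*Yv,\qquad\gamma(t)=(Jv)^*(t^2Y-A)v,\qquad c(t)=c_0+tc_1,\quad c_0=\sigma^{-1}\Pi Av,\quad c_1=\Pi Yv.
\]
The scalar $\gamma(t)$ is purely imaginary and $(Jv)^*Zv$ is real, because $JA$ and $JY$ are skew-adjoint while $JZ$ is self-adjoint. The vanishing of the derivatives of $F$ in $\tau$, $\tau'$ and $w$ therefore reads $v^*Zv=2\sigma y$, $(Jv)^*Zv=0$ and $\Pi Q(\sigma)v=0$. In other words, $\theta$ is critical if and only if
\begin{equation}\label{eq:crit}
Zv=2\sigma y\,v+\sigma c_1-c_0.
\end{equation}
In that case $r=v^*Av+\sigma^2y$ and $Q(t)v=y(t-\sigma)^2v+Jv\,\gamma(t)+(t-\sigma)c(t)$. Using $Q(t)Jv=JQ(-t)v$ we get
\begin{multline}\label{eq:normal}
u^*Q(t)u=y(t-\sigma)^2|\xi|^2+y(t+\sigma)^2|\eta|^2+2\re\big(\bar\eta\gamma(t)\xi\big)\\
+2(t-\sigma)\re\big(w^*c(t)\xi\big)-2(t+\sigma)\re\big(w^*Jc(-t)\eta\big)+w^*Q(t)w.
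\end{multline}
Also $u^*P_vu=|\xi|^2+|\eta|^2$ and $u^*T_vu=|\xi|^2-|\eta|^2$. Since $\Gamma(\theta,\vartheta)=-\ip{V_\theta}{g_\vartheta}-\ip{V_\vartheta}{g_\theta}$, this gives
\begin{equation}\label{eq:Gamma}
\Gamma\big(\theta,(t,[u])\big)=\frac{(t-\sigma)^2|\xi|^2-(t+\sigma)^2|\eta|^2}{\sigma t\,|u|^2}.
\end{equation}

(1) Write $\hat G=\hat A+\hat Z$, and decompose matrices into blocks according to $P_v$ and $\Pi$. The matrix $\hat A$ has the diagonal blocks of $A$ and the opposite off-diagonal blocks. So $y$ and $\gamma$ are unchanged and $\hat c_0=-c_0$. We have $(T_vY+YT_v)v=2yv+c_1$ and $\Pi(T_vY+YT_v)\Pi=0$. Hence $\hat Zv=2\sigma yv+\sigma c_1+c_0$, which is \eqref{eq:crit} for $\hat G$, and the critical value is again $r$. We record that
\begin{equation}\label{eq:hat}
\hat c(t)=-c(-t),\qquad\Pi\hat Q(t)\Pi=\Pi Q(-t)\Pi.
\end{equation}
The diagonal blocks of $Z$ are $2\sigma yT_v$ and $\Pi Z\Pi$, and those of $\hat Z$ are $2\sigma yT_v$ and $-\Pi Z\Pi$. So the diagonal blocks contribute equally to $-\log\rho(G)$ and $-\log\rho(\hat G)$. The off-diagonal blocks contribute to $-\log\rho(G)$ the amount
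\[
2\sigma\re(c_0^*c_1)+|\sigma c_1-c_0|^2=|c_0|^2+\sigma^2|c_1|^2,
\]
which is even in $c_0$. Thus $\rho(\hat G)=\rho(G)$.

(2) For $\vartheta=(t,[u])$ with $t\ne\sigma$ let $\hat\vartheta=(t,[\hat u])$, where $\hat u$ has components
\begin{equation}\label{eq:dress}
\hat\xi=-\frac{t+\sigma}{t-\sigma}\,\eta,\qquad\hat\eta=\frac{t-\sigma}{t+\sigma}\,\xi,\qquad\hat w=Jw.
\end{equation}
The map $u\mapsto\hat u$ is $\FF$-linear, its square is $-I$, and it preserves \eqref{eq:iso}. Insert \eqref{eq:hat} and \eqref{eq:dress} in formula \eqref{eq:normal} for $\hat u^*\hat Q(t)\hat u$. The first two terms are exchanged, and so are the fourth and fifth. The third is unchanged because $\bar\gamma=-\gamma$, and the last because $J^*Q(-t)J=Q(t)$. Hence $\hat u^*\hat Q(t)\hat u=u^*Q(t)u$. The numerator of \eqref{eq:Gamma} changes sign. Both claims follow with $\omega=|u|^2/|\hat u|^2$.

(3) In the chart \eqref{eq:chart}, the quadratic part of $r-F(\cdot\,;G)$ is, by \eqref{eq:normal},
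\begin{multline}\label{eq:hess}
D(\tau,\tau',w)=y(\tau^2+\tau'^2)+2\tau\re\big(w^*c(\sigma)\big)-2\tau'\re\big(w^*Jc(-\sigma)\big)\\
+w^*Q(\sigma)w-\re\big(w^*Jw\,\gamma(\sigma)\big).
\end{multline}
By \eqref{eq:Gamma}, the quadratic part of $\Gamma(\theta,\cdot)$ is $(\tau^2-\tau'^2)/\sigma^2$. Let $O(\tau,\tau',w)=(-\tau',\tau,Jw)$. This map is orthogonal, it changes the sign of the latter form, and \eqref{eq:hat} gives $\hat D\circ O=D$.

(4) Suppose that $(\sigma,[u])$ is a maximizer with $[u]\ne[v]$. For real $s$ put $u_s=u+sv\eta$ if $\eta\ne0$, and $u_s=u+sv$ if $\eta=0$. By \eqref{eq:iso} and \eqref{eq:normal}, $u_s$ is isotropic and $u_s^*Q(\sigma)u_s=u^*Q(\sigma)u=0$. So the points $(\sigma,[u_s])$ are maximizers different from $\theta$, and they converge to $\theta$ as $s\to\infty$. This is impossible if $\theta$ is non-degenerate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
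Identify $[v]$ with $vv^*$. The relation ``$\theta$ is a maximizer for $G$'' is then semialgebraic. So are the set of $G\in\cU$ with at least three maximizers and the set of $G\in\cU$ with a degenerate maximizer, whose union is $\mathcal N$. Suppose that one of them has dimension at least $d-1$. By semialgebraic choice and $C^1$ cell decomposition \cite[Chs.~6 and 7]{vdD}, it contains a $C^1$ hypersurface $\Sigma$ on which three distinct maximizers, respectively a degenerate maximizer, can be chosen as $C^1$ functions of $G$.

In the first case call them $\theta_i=(\sigma_i,[v_i])$. Differentiating $F(\theta_i(G);G)=F(\theta_j(G);G)$ along $\Sigma$ shows that $g_{\theta_i}-g_{\theta_j}$ is normal to $\Sigma$. So the three points $g_{\theta_i}$ are collinear, and so are their projections $P_{v_i}$ on $\cS_+$. These lie on the unit sphere, so two of them coincide. Thus there are distinct maximizers $(\sigma,[v])$ and $(t,[u])$ with $P_u=P_v$, that is, with $w=0$. By \eqref{eq:iso}, $\bar\eta\xi$ is real. Hence $\xi\bar\eta$ is real too, and $\re(\bar\eta\gamma\xi)=0$. Now \eqref{eq:normal} gives $(t-\sigma)^2|\xi|^2+(t+\sigma)^2|\eta|^2=0$. So $\eta=0$ and $t=\sigma$, a contradiction.

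In the second case fix $G\in\Sigma$ and use the chart \eqref{eq:chart} at $\theta=\theta(G)$. Equation \eqref{eq:branch} holds along $\Sigma$, so $\partial_eg$ is normal to $\Sigma$ for every $e\in\ker\sH$. As $g$ is an immersion, $\ker\sH$ is spanned by a single vector $e=(\tau_e,\tau_e',w_e)$, and the tangent space of $\Sigma$ is $(\partial_eg)^\perp$. The function $\ip{P_v}{g_{(t,[u])}}=1-|w|^2/|u|^2$ is critical at $\theta$. Hence $P_v$ is tangent to $\Sigma$, and by \eqref{eq:branch} the derivative $\dot\theta$ of $\theta(\cdot)$ in this direction is a multiple of $e$. Since $\theta$ is a maximizer and $\partial_e^2F=0$, we have $\partial_e^3F=0$ at $\theta$.

The function $G'\mapsto\partial_e^2F(\theta(G');G')$ is non-positive on $\Sigma$ near $G$ and vanishes at $G$. Its derivative in the direction $P_v$ is therefore zero:
\[
0=\partial_{\dot\theta}\partial_e^2F+\partial_e^2\ip{P_v}g=-2|w_e|^2.
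\]
But then \eqref{eq:hess} gives $D(e)=y(\tau_e^2+\tau_e'^2)>0$, which contradicts $e\in\ker\sH$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:three}}

We first prove a version of the identity on a half-line. As before, $Y\in\cS_+$ satisfies $v^*Yv>0$ on $\cV$, and $Y_k=kYk^*$.

\begin{prop}\label{prop:half}
Fix $A\in\cS_+$. Let $k\in K$ have density proportional to $e^{-\ip A{Y_k}}$, let $W$ be a standard Brownian motion in $\cS_+$, and let $Z$ be standard Gaussian in $\cS_-$, all independent. Then
\[
\sup_{s\ge0}\Lambda\big(A+W(s)-sY_k\big)\eqd\sup_{s\ge0}\Lambda\big(A+\sqrt s\,Z-sY_k\big).
\]
\end{prop}

\begin{proof}
The right hand side is $M_{Y_k}(A+Z)$. Let $\mathcal I(A)=\int_Ke^{-\ip A{Y_k}}dk$ and $h=\Phi/\mathcal I$. For $A\in\cD$, $h(A)$ is the probability that the right hand side is at most $0$. Let $y_->0$ and $y_+$ be the minimum and maximum of $v^*Yv$ on $\cV$, and choose $v\in\cV$ with $v^*Av=\Lambda(A)$. For every $k$,
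\[
\Lambda(A)+\frac{(v^*Zv)^2}{4y_+}\le M_{Y_k}(A+Z)\le\Lambda(A)+\frac{\|Z\|^2}{4y_-},
\]
where the lower bound comes from testing with $v$ or $Jv$. The variable $v^*Zv$ is standard normal. Therefore $h(A)\to0$ as $\Lambda(A)\uparrow0$, and $h(A)\to1$ as $\Lambda(A)\to-\infty$. We extend $h$ by zero to $\partial\cD$.

Let $A\in\cD$ and $X(s)=A+W(s)-sY_k$, and let $T$ be the exit time of $X$ from $\cD$. By the Cameron--Martin formula, the law of $X$ on $[0,s]$ has density $e^{-s|Y|^2/2}\,\mathcal I(X(s))/\mathcal I(A)$ with respect to that of Brownian motion started at $A$. Under the latter law, Proposition~\ref{prop:pde} shows that $e^{-s|Y|^2/2}\Phi(X(s))$ is a local martingale before time $T$. So under the former law $h(X(s\wedge T))$ is a bounded martingale. As $\Lambda(X(s))\to-\infty$ almost surely, we get
\[
h(A)=\PP(T=\infty)=\PP\big(\sup\nolimits_{s\ge0}\Lambda(X(s))<0\big).
\]
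For general $A$ apply this to $A-rI$ with $r>\Lambda(A)$, which does not change the law of $k$. Both variables in the statement are at least $\Lambda(A)$, so this identifies their laws.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:three}]
Theorem~\ref{thm:main} is the case $\FF=\RR$ of Theorem~\ref{thm:three}, so we prove the latter.

Suppose first that $m=1$ and $f_1=0$. Both maxima are at least $\max\{\Lambda(A),\Lambda(A')\}$, so it suffices to compare their distribution functions at a larger value $r$. Then $Y=rI-A'$ satisfies $v^*Yv>0$ on $\cV$. With $s=t/(1-t)$, a standard Brownian bridge can be written as $(1-t)W(s)$, and $\sqrt{t(1-t)}=(1-t)\sqrt s$. Hence, for $t<1$,
\begin{align*}
H(t)-rI&=(1-t)\big(A-rI+W(s)-sY_k\big),\\
E(t)-rI&=(1-t)\big(A-rI+\sqrt s\,Z_1-sY_k\big).
\end{align*}
As a function of $k$, the weight $e^{\ip A{kA'k^*}}$ is proportional to $e^{-\ip{A-rI}{Y_k}}$. Proposition~\ref{prop:half} now shows that the two maxima have the same probability of being at most $r$.

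Subtracting an affine function amounts to adding multiples of $I$ to $A$ and $A'$, which does not change the law of $k$. By Brownian scaling, the identity then holds on an interval of any length $\ell$ and with any affine function, provided that $k$ has density proportional to $e^{\ip A{kA'k^*}/\ell}$.

Now let $m$ be arbitrary. The density of $k$ is proportional to $e^{-|A-kA'k^*|^2/2}$, which cancels the normalization of the bridge. So the joint density of $H(t_1),\dots,H(t_{m-1})$ and $k$ is proportional to $\prod_{j=1}^me^{-|H(t_j)-H(t_{j-1})|^2/2\ell_j}$. Condition on the orbits of the $H(t_j)$, and choose representatives $A_j$ with $A_0=A$ and $A_m=A'$. We can then realize $H(t_j)$ as $k_jA_jk_j^*$, where $k_0=I$ and $(k_1,\dots,k_m)\in K^m$ has density proportional to
\[
\prod_{j=1}^m\exp\big(\ip{A_{j-1}}{\kappa_jA_j\kappa_j^*}/\ell_j\big),\qquad\kappa_j=k_{j-1}^{-1}k_j.
\]
Thus the $\kappa_j$ are independent, and each has the law required above.

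Given the matrices $H(t_j)$, the path $H$ is their linear interpolation plus independent standard bridges on the intervals $I_j$. Conjugate both $H$ and $E$ by $k_{j-1}^{-1}$ on $I_j$. This does not affect $\Lambda$, and the endpoints become $A_{j-1}$ and $\kappa_jA_j\kappa_j^*$. The conjugated bridges, and likewise the conjugated $Z_j$, are still standard, mutually independent and independent of $(\kappa_1,\dots,\kappa_m)$. So on each side of the theorem the $m$ maxima are conditionally independent, and their conditional laws agree by the case of one interval.
\end{proof}

We finish with the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Apply Theorem~\ref{thm:main} with $m=1$, starting points $-x_i$ and ending points $-y_i$; the order of the diagonal entries in \eqref{eq:H} is immaterial. With $s=\sqrt{t/(1-t)}$ we have $E(t)=-(1-t)(\underline{D_x}-sZ+s^2\underline{UD_yU^*})$, and conjugation by $J$ changes the sign of $s$. The probability in the statement is therefore $\PP(\max B_N\le0)$. By the Karlin--McGregor formula and the reflection principle this equals $\det[p(x_i-y_j)-p(x_i+y_j)]/\det[p(x_i-y_j)]$, where $p(z)=e^{-z^2/2}$. Cancelling row and column factors gives the result.
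\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kpz}]
(i) The supremum is a function of the spectra at the times $t_j$ and of one affinely tilted maximum on each $I_j$. By Theorem~\ref{thm:main} it has the law of $\sup_{|x|\le N^{1/3}}\{\mathcal P_N(x)+\mathfrak h_0(x)\}$. For every large fixed $L$, the supremum over $|x|\le L$ converges by \eqref{eq:airy}, and its limit increases to the right hand side of \eqref{eq:var} as $L\to\infty$. It remains to control $|x|\ge L$.

Writing $H(t)=(1-t)W(t/(1-t))$ and using Brownian scaling, we see that the variable $\max_tB_N(t)/((1-t)c+t/c)$ has the law of $\mathcal M_N(1)$ for every $c>0$. Take $c=\exp(zN^{-1/3})$, with $z$ fixed, and denote this variable by $\sqrt N+\frac12N^{-1/6}\zeta_{N,z}$. The law of $\zeta_{N,z}$ does not depend on $z$, and it is tight in $N$ by \eqref{eq:NR} and \cite{Joh01}. At $t=t_N(x)$ the denominator equals $\cosh(zN^{-1/3})-N^{-1/3}x\sinh(zN^{-1/3})$. Expanding gives
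\[
\mathcal P_N(x)\le\zeta_{N,z}+z^2-2zx+o(1),
\]
where the error tends to zero in probability, uniformly in $|x|\le N^{1/3}$. Choose $C$ with $\mathfrak h_0(x)\le C(1+|x|)$, and take $z=\pm L$ with $L\ge C$. Then the supremum over $|x|\ge L$ is at most $\max\{\zeta_{N,L},\zeta_{N,-L}\}-L^2+C(1+L)+o(1)$. This tends to $-\infty$ in probability as $N\to\infty$ and then $L\to\infty$, which proves (i).

(ii) By Theorem~\ref{thm:main} with $m=1$, the variable has the law of $2N^{1/6}(\max_tB_N(t)-\sqrt N)$ for bridges from $a$ to $b$. Its convergence to $F_q^{(\alpha,\alpha')}$ is \cite[Eq.~(11)]{LNR}, after rescaling the time interval $[-1,1]$ used there to $[0,1]$.
\end{proof}

\begin{thebibliography}{BFP{$^+$}09}

\bibitem[AT07]{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[BFP{$^+$}09]{BFPSW} A.~Borodin, P.~L. Ferrari, M.~Pr\"ahofer, T.~Sasamoto and J.~Warren. Maximum of Dyson Brownian motion and non-colliding systems with a boundary. \emph{Electron. Commun. Probab.} 14:486--494, 2009.

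\bibitem[CH14]{CH} I.~Corwin and A.~Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195:441--508, 2014.

\bibitem[FW20]{FW} W.~FitzGerald and J.~Warren. Point-to-line last passage percolation and the invariant measure of a system of reflecting Brownian motions. \emph{Probab. Theory Related Fields} 178:121--171, 2020.

\bibitem[HC57]{HC} Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79:87--120, 1957.

\bibitem[Hua63]{Hua} L.~K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. Amer. Math. Soc., 1963.

\bibitem[IZ80]{IZ} C.~Itzykson and J.-B. Zuber. The planar approximation. II. \emph{J. Math. Phys.} 21:411--421, 1980.

\bibitem[Joh03]{Joh03} K.~Johansson. Discrete polynuclear growth and determinantal processes. \emph{Comm. Math. Phys.} 242:277--329, 2003.

\bibitem[Joh01]{Joh01} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29:295--327, 2001.

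\bibitem[KM59]{KM} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9:1141--1164, 1959.

\bibitem[LNR20]{LNR} K.~Liechty, G.~B. Nguyen and D.~Remenik. Airy process with wanderers, KPZ fluctuations, and a deformation of the Tracy--Widom GOE distribution. arXiv:2009.07781, 2020.

\bibitem[MQR21]{MQR} K.~Matetski, J.~Quastel and D.~Remenik. The KPZ fixed point. \emph{Acta Math.} 227:115--203, 2021.

\bibitem[NR17]{NR} G.~B. Nguyen and D.~Remenik. Non-intersecting Brownian bridges and the Laguerre Orthogonal Ensemble. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53:2005--2029, 2017.

\bibitem[QR13]{QR} J.~Quastel and D.~Remenik. Supremum of the Airy$_2$ process minus a parabola on a half line. \emph{J. Stat. Phys.} 150:442--456, 2013.

\bibitem[Rah26]{Rah} M.~Rahman. The extreme statistics of some noncolliding Brownian processes. arXiv:2604.03206, 2026.

\bibitem[RP81]{RP} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Ann. Probab.} 9:573--582, 1981.

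\bibitem[TU00]{TU} C.-L. Terng and K.~Uhlenbeck. B\"acklund transformations and loop group actions. \emph{Comm. Pure Appl. Math.} 53:1--75, 2000.

\bibitem[vdD98]{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[YZ23]{YZ} Y.~Yalanda and N.~Zalduendo. Restricted maximum of non-intersecting Brownian bridges. arXiv preprint, February 2023.

\end{thebibliography}

\end{document}
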